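# Exact Distributed Optimization over Cell Complexes without Dual Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cells of a complex can minimize a sum of conflicting costs while storing nothing but their estimates of the minimizer. For strongly convex costs with bounded Hessians, on any connected complex or connected undirected network, we construct a time-invariant, globally Lipschitz rule that does so. Each cell uses only its own gradient and its state relative to its neighbors. The rule converges exponentially to the exact minimizer from every initial state in which two designated neighbors differ, and so does its Euler discretization with a small constant step. It is designed from a spanning tree and the curvature bounds. Its Lipschitz constant and asymptotic time constant are polynomial in the number $N$ of cells, the signal dimension $d$ and the condition number, however much the costs disagree. The mechanism is to add the gradients modulo a scale that shrinks with the error. Neither the exceptional initial states nor the lack of smoothness can be avoided: an exact, exponentially convergent flow of this type needs $(N-1)d$ auxiliary variables if it is continuously differentiable or converges from every initial state.

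## 1 Introduction

Distributed gradient descent keeps one vector per agent, but it needs a diminishing step to reach the exact optimum, and it then converges sublinearly [3]. Primal–dual and gradient-tracking methods converge exponentially by keeping a second vector, which learns how strongly the local costs disagree [4–6].

Rodriguez-Camargo, Urquijo-Rodriguez and Mojica-Nava [1] proposed to replace these dual variables by synchronization. Their DOSC algorithm couples local gradient flows on the cells of a complex through the topological Dirac operator [2]. Its convergence theorem assumes a topological admissibility condition, and it also assumes that all local costs have the same minimizer up to sign. They single out conflicting per-cell costs as their main open problem and anticipate that the dynamics will have to be augmented.

Existing results point the same way. No linear, time-invariant, homogeneous algorithm with one state vector per agent is exact [7, Corollary 6]. Within the class of memoryless control laws studied in [8], global optimal consensus is achievable exactly when the local solution sets intersect. The known ways around these obstructions each give up something:

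- Zero-gradient-sum flows use Hessians and must start on a cost-dependent null set [9].
- Funnel coupling is time-varying, with unbounded gain [10].
- Sign coupling is discontinuous [11], and with a constant step it is only guaranteed to reach a neighborhood of the optimum [12].

**Contributions.** (i) We construct a time-invariant Lipschitz flow with no auxiliary variable that converges exponentially to the exact optimum from all initial states outside a linear subspace (Theorem 1). It needs neither admissibility nor compatibility of the costs. Unlike DOSC, it uses an upper bound on the Hessians, a spanning tree and two distinguished cells. (ii) The result survives discretization with a small constant step. Thus the two-state requirement of [7] fails for nonlinear rules tailored to the network. (iii) We show that the required number of auxiliary variables jumps from $0$ to $(N-1)d$ if the flow must be $C^1$ or must converge from every state (Theorem 2).

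The construction uses the disagreement between cells as working memory. Since this disagreement must vanish, storing rescaled Lagrange multipliers in it would require unbounded gain to read them back. We store only *residues* of the gradients. Near the optimum the individual gradients are large but their sum is small, so the sum is determined by its residue.

Recovering a sum from residues goes back to Körner and Marton [13]. Related ideas appear in secure aggregation [14] and, for differences of iterates, in [15]. The changing scale resembles the zooming quantizers of [16]. A similar gap between smooth and nonsmooth feedback is known for driftless systems [17]. Theorem 2 is an elementary argument of internal-model type [18].

**Table 1.** Methods that converge to the exact optimum.

| Method | Conflicting costs | Auxiliary states | Time-invariant | Main restriction |
|---|---|---|---|---|
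| DOSC [1] | no | none | yes | admissible complex |
| Gradient descent [3] | yes | none | no | sublinear rate |
| Primal–dual, tracking [4–6] | yes | order $Nd$ | yes | extra memory |
| Zero gradient sum [9] | yes | none | yes | Hessians, null initial set |
| Funnel coupling [10] | yes | none | no | unbounded gain |
| Sign coupling [11] | yes | none | yes | discontinuous |
| Theorem 1 | yes | none | yes | spanning tree, two cells must start apart |

Section 2 fixes notation, and Section 3 states the results and defines the rule. Section 4 proves convergence, Section 5 proves the lower bound, and Section 6 discusses limitations.

## 2 Preliminaries

**Definition 1 (Incidence graph).** Let $\mathcal K$ be a finite oriented complex with $N$ cells and Dirac operator $D$, the symmetric matrix whose off-diagonal blocks are the boundary matrices and their transposes. The incidence graph $\mathcal G$ has the cells as vertices. Cells $i$ and $j$ are adjacent if $D_{ij}\ne0$.

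Our algorithms communicate along $\mathcal G$, as DOSC does. The proofs use nothing else about $\mathcal K$, so $\mathcal G$ may be any undirected network.

**Definition 2 (Synchronized state).** Each cell $i$ carries a signal $z_i\in\mathbb R^d$ and a fixed sign $\widehat U_i\in\{\pm1\}$. A state is synchronized if $z_i=\widehat U_i v$ for all $i$ and some $v\in\mathbb R^d$.

We do not assume $D\widehat U=0$. We work with $x_i=\widehat U_iz_i$, so that synchronization means $x=\mathbf 1\otimes v$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the distance to the nearest integer, and $\mathbf e$ for the first coordinate vector. We also put $\operatorname{ramp}(t)=\min\{1,\max\{0,t\}\}$.

## 3 The Dual-Free Optimization Framework

### 3.1 Standing Assumptions

**Assumption 1 (Connectivity).** $\mathcal G$ is connected and $N\ge2$.

**Assumption 2 (Curvature).** Each local cost $F_i$ is $C^2$, and $\nu I\preceq\nabla^2F_i\preceq LI$ for known constants $0<\nu\le L$.

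Put $\kappa=L/\nu$ and $f_i(v)=F_i(\widehat U_iv)/(NL)$, so that
$$\frac1{\kappa N}I\preceq\nabla^2f_i\preceq\frac1N I .$$

### 3.2 Problem Formulation

We seek the minimizer $x^*$ of $f=\sum_if_i$. The state $\mathbf x^*=\mathbf 1\otimes x^*$ is the optimum restricted to the synchronization manifold, which is the target proposed in [1]. We measure the error by $E(v)=\sqrt{2(f(v)-f(x^*))}$. Standard convexity inequalities give
$$|\nabla f|\le E\le\sqrt\kappa\,|\nabla f|,\qquad E(v)\le|v-x^*|\le\sqrt\kappa\,E(v).\tag{1}$$
In particular, $E$ is 1-Lipschitz.

**Definition 3 (Local algorithm).** Cell $i$ has a state $\xi_i=(x_i,\mu_i)\in\mathbb R^d\times\mathbb R^{m_i}$ and follows
$$\dot\xi_i=\Phi_i\big(\xi_i,(\xi_j)_{j\sim i},\nabla f_i(x_i)\big),$$
where $\Phi_i$ is locally Lipschitz and does not depend on the costs. The number of *auxiliary variables* is $m=\sum_i m_i$. The algorithm is *exact* if, for all costs satisfying Assumption 2, there is a point $(\mathbf x^*,\mu^*)$ to which the solution converges exponentially from almost every initial state.

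The additive form $\dot x_i=-\nabla f_i(x_i)+C_i(x)$ of DOSC cannot be exact. It would force $C_i(\mathbf x^*)=\nabla f_i(x^*)$, and the right side is not determined by $x^*$. The gradients must therefore enter in another way.

**Theorem 1 (Exact optimization without auxiliary variables).** *Under Assumptions 1 and 2, there are adjacent cells $1,2$, a local algorithm with $m=0$, and a number $\Lambda$ bounded by a universal polynomial in $N,d,\kappa$, with the following properties. The map $\Phi$ is globally $\Lambda$-Lipschitz and depends on the states only through their differences. For all costs satisfying Assumption 2:*

1. *If $x_1(0)\ne x_2(0)$, then $|x(t)-\mathbf x^*|\le Ce^{-t/\Lambda}$, where $C$ depends on $x(0)$ and the costs.*
2. *If $x_i(0)=v_0$ for all $i\ne2$, and $|x_2(0)-v_0|=e^{-k}\ge|v_0-x^*|$ for an integer $k$, then one can take $C=\Lambda e^{-k}$.*
3. *The equilibrium $\mathbf x^*$ is Lyapunov stable.*

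*The same statements hold for the Euler iteration with any constant step $0<h\le1/\Lambda$, with $t=nh$ at iteration $n$.*

**Theorem 2 (When auxiliary variables are necessary).** *Under Assumptions 1 and 2, an exact local algorithm has $m\ge(N-1)d$ if either*

- *(a) all $\Phi_i$ are $C^1$, or*
- *(b) the convergence to $(\mathbf x^*,\mu^*)$ holds from every initial state.*

*A linear local algorithm with $m=(N-1)d$ is exact and satisfies both conditions.*

### 3.3 Gates and Their Schedule

Fix the constants
$$\theta=\frac1{400\sqrt{d\kappa}},\qquad Q=\lceil4/\theta\rceil,\qquad P=\lceil2/\theta^2\rceil,$$
$$\Gamma=2dNQP,\qquad H=\lceil\ln(576\kappa\Gamma)\rceil,\qquad J=(H+2)\Gamma .$$
The letter $K$ denotes quantities bounded by a polynomial in $N,d,\kappa$, and may change from line to line. These quantities do not depend on the costs, the initial state, the step, or the small parameter $\epsilon>0$. We impose finitely many conditions of the form $K\epsilon\le1$, so $1/\epsilon$ can be taken polynomial. Put
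$$\eta=\epsilon^2,\qquad M_k=\epsilon^{-3}e^{-k}\quad(k\in\mathbb Z).$$

Choose a spanning tree of $\mathcal G$. Let cell 2, the *timer*, be a leaf, and let cell 1, the *leader*, be its neighbor in the tree. The cells $j\ge3$ are *followers*. Root the tree at the leader. Write $\pi(j)$ for the parent of $j$, and $T_j$ for the subtree consisting of $j$ and its descendants.

A gate tests whether a given direction is a descent direction for $f$.

**Definition 4 (Gate).** A gate of level $k$ consists of

- a modulus $M\ge M_k$;
- a direction $q$, one of the $2d$ signed coordinate vectors;
- a cut $c\in\{0,\frac1N,\dots,\frac{N-1}N\}$;
- a guess $b\in\{0,\frac1Q,\dots,\frac{Q-1}Q\}$.

Put $\omega=\epsilon M_k/M\le\epsilon$. The *residue* $a(\varphi)\in[0,2]$ is the representative of $\varphi\in\mathbb R/\mathbb Z$ in $[c,c+1]$ when $\|\varphi-c\|\ge\omega$. On the window $\|\varphi-c\|<\omega$ it is interpolated linearly. With distances taken in $\mathbb R/\mathbb Z$, set
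$$r_1(y)=\operatorname{ramp}\Big(\tfrac2\theta\operatorname{dist}\big(y+b,[2\theta,\tfrac13]\big)\Big),\qquad r_2(\varphi)=\operatorname{ramp}\Big(\tfrac4\theta\|\varphi-b\|-1\Big).$$

Let $s_i(v)=-\langle q,\nabla f_i(v)\rangle$ and $s=\sum_is_i$. The *verdict* of the gate at $v$ is
$$R(v)=r_1\Big(\sum_{i\ne2}a(s_i(v)/M)\Big)+r_2\big(s_2(v)/M\big).$$
We call $v$ *ambiguous* if $s_i(v)/M$ lies in the window for some $i\ne2$.

**Lemma 3 (Verdicts).**

*(a) If $v$ is not ambiguous and $R(v)<1$, then $s(v)/M\in[\theta,\frac12]+\mathbb Z$.*

*(b) If $s(v_0)/M\in[3\theta,\frac14]$, then for some $c$ and $b$ we have $R(v)=0$ whenever $|v-v_0|\le\theta M/8$.*

*Proof.* (a) Modulo 1, the argument of $r_1$ equals $(s-s_2)/M$. Hence $(s-s_2)/M+b$ is within $\theta/2$ of $[2\theta,\frac13]$, and $s_2/M$ is within $\theta/2$ of $b$. The claim follows.

(b) The $N$ open arcs of radius $1/(2N)$ around the cuts are disjoint. So one of them contains none of the $N-1$ points $s_i(v_0)/M$ with $i\ne2$. Choose that cut, and choose $b$ within $\theta/8$ of $s_2(v_0)/M$.

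Moving to $v$ changes each $s_i/M$ by at most $\theta/(8N)$. Thus $v$ is not ambiguous and $\|s_2(v)/M-b\|\le\theta/4$, so $r_2=0$. Moreover $(s-s_2)(v)/M+b$ is within $3\theta/8$ of $s(v_0)/M$ modulo 1, so $r_1=0$. ∎

A *pass* lists all $2dNQ$ gates with a given level and modulus. A *block* repeats a pass $P$ times, so it has $\Gamma$ gates. Level $k$ consists of $H+1$ *coarse* blocks, with moduli
$$e^{H\ell_k+H}M_k,\quad e^{H\ell_k+H-1}M_k,\quad\dots,\quad e^{H\ell_k}M_k,$$
followed by one *fine* block with modulus $M_k$. Here $\ell_k=0$ for $k\le0$, and
$$\ell_k=2^{r+1}-1-k\qquad\text{for }2^r\le k<2^{r+1},\ r\ge0 .$$
We call these $2^r$ levels *sweep $r$*. Along a sweep, successive coarse moduli decrease by the factor $e$, from
$$M^{(r)}=\epsilon^{-3}e^{(H-1)2^r}$$
down to $M_{2^{r+1}-1}$. The sweeps will bring the error into range, and the fine blocks will keep it there.

We lay out the $J$ gates of level $k$, in order, on equal subintervals of $[k,k+1]$. In the relative coordinate $\lambda\in[0,1]$ of a gate, define
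$$\psi=\operatorname{ramp}\big(4\min\{\lambda,1-\lambda\}\big),\qquad\chi=\operatorname{ramp}\big(1-4|\lambda-\tfrac12|\big).$$
The *core* of the gate is $\lambda\in[\frac14,\frac34]$. On the core $\psi=1$, and outside it $\chi=0$.

### 3.4 Dynamics

A vector $u\ne0$ selects the point $-\ln|u|$ of this layout, and with it a gate and values of $\psi$ and $\chi$. Using that gate, define
$$\varphi(u,g)=-\langle q,g\rangle/M,\qquad U(u)=|u|\,\psi\,q,\qquad\Sigma(u,g)=|u|\,\psi\,a(\varphi(u,g)),$$
with $U=\Sigma=0$ at $u=0$.

Write $g_i=\nabla f_i(x_i)$ and $w=x_2-x_1$. The algorithm is
$$\begin{aligned}
\dot x_1&=U(w)+2\eta\chi R_1\,w,\\
\dot x_2&=U(w)-\eta\,(1-2\chi+2\chi R_2)\,w,\\
\dot x_j&=\sum_{l}(x_l-x_j)+\epsilon\,\Sigma\Big(\frac{x_{\pi(j)}-x_j}{|T_j|},\,g_j\Big)\mathbf e\qquad(j\ge3),
\end{aligned}\tag{2}$$
where $l$ runs over the tree neighbors of $j$. The first two lines use the gate selected by $w$, and their right sides are zero at $w=0$. In them,
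$$R_1=r_1\Big(a(\varphi(w,g_1))+\big[Y/|w|\big]\Big),\qquad R_2=r_2\big(\varphi(w,g_2)\big),$$
$$Y=\frac1\epsilon\Big\langle\mathbf e,\ (N-2)U(w)+\sum_{j\ge3,\ \pi(j)=1}(x_j-x_1)\Big\rangle,$$
and $[\,\cdot\,]$ denotes clipping to $[0,2N]$.

Put $v=x_1$, $\rho=|w|$ and $\tau=-\ln\rho$. Subtracting the first two equations gives
$$\dot w=-\eta\big(1-2\chi(1-R_1-R_2)\big)w.\tag{3}$$
Thus $\tau$ acts as a clock, and a zero verdict holds it inside a core. While it is held, the leader moves in the direction $q$. Each follower identifies the current gate from its lag behind its parent and adds its residue to that lag. The leader reads the sum of the residues from $Y$.

**Lemma 4 (Lipschitz bounds).** *The map $U$ and the right side of (2), as a function of $(x,g)$, are globally $K$-Lipschitz. Moreover,*
$$|\Sigma(u,g)-\Sigma(u',g')|\le K|u-u'|+\eta|g-g'|.$$

*Proof.* Within a gate of level $k$ we have $|u|\le e^{-k}$, and the gradients of $\psi$ and $\chi$ in $u$ are at most $4J/|u|$. The slope of $a$ is at most $1/(2\omega)$. So $a(\varphi(u,g))$ is Lipschitz in $g$ with constant $1/(2\epsilon M_k)=\eta e^k/2$.

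The slopes of $r_1$ and $r_2$ are at most $4/\theta$. Because of the clipping, the gradient of $[Y/|w|]$ in $(Y,w)$ is at most $K/|w|$. The function $Y$ is $(K/\epsilon)$-Lipschitz, and the factor $\eta$ in front of $R_1$ compensates for this.

This proves the bounds within each gate. All gate-dependent terms vanish at the ends of the gates and tend to zero with the selecting vector, so the bounds hold globally. ∎

## 4 Convergence Analysis

We treat the flow and the Euler iteration together. Let $X(x)$ be the right side of (2), and let $0\le h\le\epsilon^3$. Consider
$$\dot x(t)=X(x(\underline t)),$$
where $\underline t=t$ if $h=0$, and $\underline t=h\lfloor t/h\rfloor$ otherwise. Solutions exist for all time by Lemma 4. Differential inequalities are meant almost everywhere.

Let $y=(x_j-v)_{j\ge3}$. From (2), (3) and Lemma 4,
$$|\dot w|\le4\eta\rho,\qquad|\dot v-U(w)|\le4\eta\rho,\qquad|\dot v|\le2\rho.\tag{4}$$
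Since $|X|\le K(\rho+|y|)$ and $X$ is $K$-Lipschitz, we also have
$$|\dot x-X(x(t))|\le K\epsilon^3(\rho+|y|).\tag{5}$$
We assume $w(0)\ne0$. By (4), $\rho$ then stays positive.

### 4.1 The Followers Compute the Verdict

**Lemma 5.** *There is a finite time $t_0$ after which $|y|\le K\rho$ and*
$$\big|\dot\tau/\eta-1+2\chi\,(1-R(v))\big|\le\tfrac14,\tag{6}$$
*where $R$ is the verdict of the current gate. For the initial states in part 2 of Theorem 1, $t_0=0$.*

*Proof.* Let $\mathcal L$ be the Laplacian of the tree without the timer, with the leader's row and column deleted. Cauchy–Schwarz along the path to the root gives $|y_j|^2\le N\,y^\top\mathcal Ly$. Hence $\mathcal L\succeq N^{-2}I$.

Put $\bar\Sigma_j=\Sigma(U(w),\nabla f_j(v))\in[0,2\rho]$. Define $\bar y$ by
$$(\mathcal L\bar y)_j=\epsilon\bar\Sigma_j\mathbf e-U(w),$$
and set $\bar y_1=0$ and $\zeta=y-\bar y$. Then $|\bar y|\le K\rho$. Summing over $T_j$ gives
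$$\bar y_{\pi(j)}-\bar y_j=|T_j|\,U(w)-\epsilon\sum_{l\in T_j}\bar\Sigma_l\,\mathbf e.\tag{7}$$

By (7), the first argument of $\Sigma$ in (2) is within $2\epsilon\rho+2|\zeta|$ of $U(w)$. The second is within $K\rho+|\zeta|$ of $\nabla f_j(v)$. By Lemma 4, the value $\Sigma_j$ used by follower $j$ therefore satisfies
$$|\Sigma_j-\bar\Sigma_j|\le K(\epsilon\rho+|\zeta|).$$
Lemma 4 and (4) also give $|\dot{\bar y}|\le K(|\dot w|+\eta|\dot v|)\le K\eta\rho$.

Up to the error (5),
$$\dot\zeta_j=-(\mathcal L\zeta)_j+\epsilon(\Sigma_j-\bar\Sigma_j)\mathbf e-(\dot v-U(w))-\dot{\bar y}_j .$$
Consequently
$$\frac d{dt}|\zeta|\le-(N^{-2}-K\epsilon)|\zeta|+K\eta\rho.\tag{8}$$
Since $|\dot\rho|\le4\eta\rho$, this yields
$$\frac{|\zeta(t)|}{\rho(t)}\le e^{-t/(2N^2)}\frac{|\zeta(0)|}{\rho(0)}+K\eta.\tag{9}$$

Let $t_0$ be the first time at which the first term on the right is at most $\eta$. For $t\ge t_0$ we have $|\zeta|\le K\eta\rho$, and hence $|y|\le K\rho$. Summing (7) over the followers that are children of the leader gives
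$$\Big|Y-\sum_{j\ge3}\bar\Sigma_j\Big|\le K|\zeta|/\epsilon\le K\epsilon\rho .$$

In a core $|U(w)|=\rho$, so $U(w)$ selects the same gate as $w$, and $\bar\Sigma_j=\rho\,a(s_j(v)/M)$. Also $|g_2-\nabla f_2(v)|/M\le\rho/M\le\epsilon^3$. Thus $|R_1+R_2-R(v)|\le K\epsilon$ in every core. Equations (3) and (5) now give (6).

For the initial states in part 2, $\tau(0)$ is an integer. Then $U(w(0))=0$, so $\bar y(0)=y(0)=0$ and $t_0=0$. ∎

From now on $t\ge t_0$. We use the following consequences of (4) and (6):
$$\begin{aligned}
&\dot\tau\ge-4\eta&&\text{always},\\
&\dot\tau\ge\eta/4&&\text{if }\chi\le\tfrac14\text{ or }R(v)\ge1,\\
&\dot\tau<0&&\text{if }\chi\ge\tfrac34\text{ and }R(v)=0.
\end{aligned}\tag{10}$$
In particular, the clock never leaves a core backwards and never returns to a core it has left. It spends at most $4/\eta$ per level outside the cores.

### 4.2 Passage through a Gate

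**Lemma 6.** *Consider a gate of level $k$ and modulus $M$.*

*(a) The clock passes the gate in finite time, and meanwhile $v$ travels a path of length at most $9\kappa M$.*

*(b) On any time interval spent in the gate with $E(v)\le M/4$, we have*
$$\dot E\le-\theta|\dot v|\qquad\text{and}\qquad|\dot v|\ge\rho/2,$$
*except on a set of idle times of measure at most $K/\eta$.*

*Proof.* In the core, $\dot v=\rho(q+p)$ with $|p|\le4\eta$. Hence $|\dot v|\ge\rho/2$ and
$$-\frac{2\rho}N\le\dot s_i\le-\frac{\rho}{2\kappa N}.\tag{11}$$
Let $Z(t)$ be the integral of $\rho$ over the time spent in the core so far. Consider first only the times with $Z\le4\kappa M$.

Each $s_i$ decreases monotonically, by at most $4\kappa M$. It therefore meets at most $4\kappa+2$ windows, each of width $2\epsilon M_k$. By (11) and $\rho\ge e^{-k-1}$, the ambiguous times have total measure at most $K\epsilon M_ke^k=K/\eta$.

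Now take an interval of these times on which $s/M\notin[\theta,\frac12]+\mathbb Z$. Let $t_a$ be the measure of its ambiguous part, and $t_n$ the measure of the rest. On the rest, $R\ge1$ by Lemma 3(a). The core has width less than 1, so (10) gives $\eta t_n/4-4\eta t_a\le1$. We conclude that
$$\text{every such interval lasts at most }K/\eta.\tag{12}$$

(a) Suppose $Z$ reaches $4\kappa M$. By (11), $s$ has then decreased by at least $2M$. So it has crossed an interval $(M(n+\frac12),M(n+1))$ with $n\in\mathbb Z$. The crossing lasts at least $Me^k/4\ge\epsilon^{-3}/4$, which contradicts (12).

Hence the clock leaves the core with $Z<4\kappa M$. This happens in finite time, and the path in the core has length at most $8\kappa M$. Outside the core, the path has length at most $8e^{-k}/\eta\le M$.

(b) By (1), $|s|\le|\nabla f|\le M/4$. At times in the core with $s\ge\theta M$,
$$\frac d{dt}f(v)=\rho\langle\nabla f,q+p\rangle\le-\rho\theta M/2 .$$
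Dividing by $E\in(0,M/4]$ gives $\dot E\le-2\theta\rho\le-\theta|\dot v|$.

Call all other times idle. Since $s$ is monotone in the core, the idle times in the core form one interval, on which $s/M\in[-\frac14,\theta)$. So (12) applies to them. The times outside the core add at most $4/\eta$. ∎

The idle times of all $J$ gates of level $k$ thus account for a path of length at most
$$K\epsilon M_k\le M_k/128.\tag{13}$$

### 4.3 Contraction over a Block

We say that a block of modulus $M$ starts *in range* if $E\le M/8$ at its start.

**Lemma 7.** *If a block starts in range, then $E\le M/4$ throughout the block, $E$ increases only at idle times, and $E\le M/64$ at its end.*

*Proof.* As long as $E\le M/4$, Lemma 6(b) and (13) show that $E$ rises by at most $M/128$ in total. It therefore never reaches $M/4$. This proves the first two claims. It also proves the third if some pass starts with $E\le M/128$.

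Suppose instead that every pass starts at a point $v_0$ with $E(v_0)>M/128$. By (1), some direction $q$ satisfies
$$\frac M4\ge s(v_0)\ge\frac M{128\sqrt{d\kappa}}\ge3\theta M .$$
By Lemma 3(b), some gate of the pass has $R=0$ on the ball of radius $\theta M/8$ about $v_0$. By (10), the clock cannot cross the midpoint of that gate while $v$ is in this ball.

Each pass thus contains a path of length at least $\theta M/8$, and the block contains a path of length at least $M/(4\theta)$. At most $M/128$ of it is idle. By Lemma 6(b), $E$ decreases over the block by at least $M/4-M/64$. This exceeds its initial value, a contradiction. ∎

### 4.4 Global Convergence

*Proof of Theorem 1.* By Lemma 6(a), $\tau\to\infty$. Call level $k$ *locked* if it starts with $E\le M_k/16$.

*Some sweep starts in range.* A block of modulus $M$ moves $v$ by at most $9\kappa\Gamma M$. Summing two geometric series, for the coarse and the fine blocks, shows that sweep $r$ moves $v$ by at most $36\kappa\Gamma M^{(r)}$. At the start of sweep $r$ we therefore have
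$$E\le C+36\kappa\Gamma\sum_{r'<r}M^{(r')},$$
where $C$ depends on the trajectory but not on $r$. Since $M^{(r)}/M^{(r-1)}\to\infty$, the right side is at most $M^{(r)}/8$ for large $r$.

*Such a sweep ends with a lock.* Suppose a coarse block of modulus $M$ starts in range. It ends with $E\le M/64$. The next coarse block of the sweep has modulus $M/e$. If a fine block lies between them, then $\ell_k\ge1$, and that fine block adds at most
$$9\kappa\Gamma M_k\le9\kappa\Gamma e^{-H}M\le M/64$$
to $E$. As $M/32\le M/(8e)$, the next coarse block also starts in range.

The last coarse block of the sweep has modulus $M_k$, so the fine block after it starts in range. That block ends with $E\le M_k/64\le M_{k+1}/16$. Hence level $k+1$ is locked.

*The lock persists.* Let level $k$ be locked. All its moduli are at least $M_k$. By Lemma 7 and (13), all its blocks start in range, and $E\le M_k/8$ throughout the level. Its fine block ends with $E\le M_k/64$, so level $k+1$ is locked too.

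*The rate.* In a locked level, the total decrease of $E$ is at most $M_k/16+M_k/128\le M_k/8$. At non-idle times $\dot E\le-\theta e^{-k-1}/2$. The level therefore lasts at most
$$\frac{e}{4\theta\epsilon^3}+\frac K\eta\le\frac1{\theta\epsilon^3}.$$
During it, (1) and Lemma 5 give
$$|x-\mathbf x^*|\le\sqrt{N\kappa}\,E+K\rho\le K\epsilon^{-3}e^{-k}.$$
This proves part 1 with $\Lambda=K\epsilon^{-3}$.

In part 2 we have $t_0=0$ and $E(v_0)\le e^{-k}\le M_k/16$. So level $k$ is locked at time zero, which gives the stated constant. Part 3 is proved in Appendix A, and the Lipschitz bound is Lemma 4. ∎

## 5 Necessity of Auxiliary Variables

*Proof of Theorem 2.* Take the costs
$$f_i(v)=\frac{|v|^2}{2N}+\langle c_i,v\rangle,$$
for which $x^*=-\sum_ic_i$. Let $V(\xi,c)$ be the closed-loop vector field. Its $i$th block depends on $c$ only through $c_i$. The limit $\xi^*(c)=(\mathbf x^*,\mu^*(c))$ is an equilibrium. Let $W=\{c:\sum_ic_i=0\}$, a space of dimension $(N-1)d$ on which $x^*=0$.

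(a) By Lemma 8 in Appendix B, all eigenvalues of $\partial_\xi V(\xi^*(0),0)$ have negative real part. The implicit function theorem gives a $C^1$ branch of asymptotically stable equilibria for $c$ near $0$. These have open basins, so exactness identifies the branch with $\xi^*(c)$. Moreover,
$$\xi^{*\prime}(0)=-(\partial_\xi V)^{-1}\partial_cV .$$

If $m<(N-1)d$, some nonzero $\delta\in W$ satisfies $\xi^{*\prime}(0)\delta=0$. Then $\partial_cV\,\delta=0$. Let $\delta'$ keep one nonzero block $\delta_i$ of $\delta$, and set its other blocks to zero. The block structure gives $\partial_cV\,\delta'=0$, and so $\xi^{*\prime}(0)\delta'=0$. But the derivative of $x^*$ in the direction $\delta'$ is $-\delta_i\ne0$, a contradiction.

(b) In this case $\xi^*(c)$ is the only equilibrium. Suppose that $\mu^*(c)=\mu^*(c')$ for some $c,c'\in W$ with $c_i\ne c_i'$. Replace the block $c_i$ of $c$ by $c_i'$. The point $(0,\mu^*(c))$ is still an equilibrium, while the optimum is no longer $0$. This is impossible, so $\mu^*:W\to\mathbb R^m$ is injective.

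The graph of $\mu^*$ is the closed set $\{(c,\mu):V((0,\mu),c)=0\}$. Hence the sets $\{c\in W:|\mu^*(c)|\le n\}$ are closed, and by Baire's theorem one of them contains a ball. On that ball $\mu^*$ is bounded with closed graph, so it is continuous. Invariance of domain gives $m\ge(N-1)d$.

Finally, let $A$ be the full-row-rank matrix expressing $x_j=x_{\pi(j)}$ along a spanning tree. Let each non-root cell store the multiplier of its own constraint. With $g=(\nabla f_i(x_i))_i$, the flow
$$\dot x=-g-A^\top\mu,\qquad\dot\mu=Ax$$
is a linear local algorithm with $m=(N-1)d$. Primal–dual flows with a smooth strongly convex cost and a full-row-rank equality constraint are globally exponentially stable [19, Theorem 1]. So this algorithm is exact and satisfies (a) and (b). ∎

## 6 Conclusions and Future Work

For conflicting strongly convex costs with bounded Hessians, synchronization can compute the exact optimum at an exponential rate with no dual variables. For the flows of Definition 3, the least number of auxiliary variables is $0$ among Lipschitz rules. It is $(N-1)d$ among $C^1$ rules and among rules that converge from every state.

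The rule (2) is an existence result, and we do not propose it as a practical method. Its polynomial constants are large, and its transient can be long when $x_1(0)$ is very close to $x_2(0)$. It uses the links of the Dirac operator but not the Dirac coupling itself. We make no claim of robustness to additive noise.

Three questions remain open:

- Does an anonymous rule, with no spanning tree, have the same properties?
- Can a time-invariant Lipschitz iteration without auxiliary variables match the optimal rates of primal–dual methods?
- Can the construction dispense with knowledge of the curvature bounds?

## Appendix A. Lyapunov Stability

Let $\delta=|x(0)-\mathbf x^*|$ be small. Constants in $O(\cdot)$ may depend on the parameters of the rule.

If $w(0)=0$, then $w\equiv0$, $v$ is constant and $\bar y=0$. Inequality (8) still holds, and it shows that $|y|$ does not increase. Now assume $w(0)\ne0$.

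For $t\le t_0$, (4) gives
$$\rho(t)\le\rho(0)e^{4\eta t}\le\rho(0)e^{t_0/(2N^2)}=\max\{\rho(0),|\zeta(0)|/\eta\}=O(\delta).$$
The same bounds give $\int_0^{t_0}\rho\,dt=O(\delta)$. Together with (9), this shows that $|x-\mathbf x^*|=O(\delta)$ on $[0,t_0]$.

After $t_0$ the level never decreases, so $\rho$ and $|y|$ remain $O(\delta)$. It remains to bound $E$. By Lemma 6(a) and (13), all subsequent fine blocks and idle times together contribute a path of length $O(\sum_kM_k)=O(\delta)$, where the sum is over the levels still to be visited. By Lemma 6(b), nothing else increases $E$ until $E>M/4$ occurs in a coarse gate of modulus $M$.

If that happens, then $M=O(\delta)$ at its first occurrence. The coarse moduli decrease geometrically, so the rest of that sweep contributes a path of length $O(\delta)$. The next sweep starts with modulus at least $\epsilon^{-3}$, and so it starts in range when $\delta$ is small. By Section 4.4, every later coarse block then starts in range, and it increases $E$ only at idle times. Hence $E=O(\delta)$ for all time. ∎

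## Appendix B. Exponential Basins of $C^1$ Flows

The following standard fact is included for completeness.

**Lemma 8.** *Let $\xi^*$ be an equilibrium of a $C^1$ vector field whose Jacobian $\mathcal J$ at $\xi^*$ has an eigenvalue with nonnegative real part. Then the initial states that converge exponentially to $\xi^*$ form a null set.*

*Proof.* Take $\alpha>0$ such that $\mathcal J+\alpha I$ has no purely imaginary eigenvalue. This matrix has an eigenvalue with positive real part. By the inertia theorem [20], there are a symmetric matrix $S$ and a vector $p$ such that
$$S(\mathcal J+\alpha I)+(\mathcal J+\alpha I)^\top S\succ0,\qquad p^\top Sp>0 .$$

Let $\Delta$ be the difference of two solutions that remain in a sufficiently small ball about $\xi^*$. Since the field is $C^1$, the quantity $e^{2\alpha t}\Delta^\top S\Delta$ is nondecreasing. So if both solutions converge to $\xi^*$ as $o(e^{-\alpha t})$, then $\Delta(0)$ is not a nonzero multiple of $p$.

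The initial states of such solutions thus form a Borel set that meets each line parallel to $p$ at most once. By Fubini's theorem this set is null. Its preimages under the time-$n$ maps are also null, because these maps are diffeomorphisms onto their images. Taking the union over $n$ and over a sequence $\alpha\to0$ completes the proof. ∎
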